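# A SHORT CONVERGENCE PROOF FOR INEXACT AND PRECONDITIONED UZAWA ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Uzawa algorithm is considered for saddle point systems whose diagonal blocks are symmetric positive definite and symmetric negative semidefinite, respectively. Elman and Golub bounded its convergence factor under the assumption that each inner residual is at most a fixed multiple of the preceding constraint residual. A shorter proof of their theorem is given, with the same hypotheses and the same factor. It is shown that each step multiplies a weighted sum of the norms of the two residual blocks by at most this factor, so that no recurrence has to be solved. The error bounds and the preconditioned version follow. An example shows that the factor cannot be reduced if arbitrary inner solutions meeting the stopping criterion are allowed.

**Key words.** saddle point, Uzawa, inexact, inner/outer, preconditioned, weighted norm

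**AMS subject classifications.** primary 65F10; secondary 65N22

## 1. Introduction.

We are concerned with real block systems

$$
(1)\qquad \begin{pmatrix} A & B^T\\ B & -C\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ 0\end{pmatrix}
$$

in which $A$ is symmetric positive definite and $C$ is symmetric positive semidefinite. Eliminating $u$ leaves

$$
(2)\qquad Sp=BA^{-1}f,\qquad S=BA^{-1}B^T+C.
$$

The Uzawa algorithm [1] is Richardson's iteration for (2) with a parameter $\alpha>0$. Its convergence factor is $\rho=\|I-\alpha S\|$, where $\|\cdot\|$ denotes the Euclidean norm or the matrix norm it induces.

Every step calls for a solve with $A$. Elman and Golub [5, Theorem 2.2] allowed this solve to be done by any inner iteration, stopped when its residual is below a multiple $\tau$ of the latest residual in the second block row of (1). They bounded the resulting convergence factor by an explicit number $\hat\rho$ that tends to $\rho$ with $\tau\to0$. Their proof establishes an error identity for the exact algorithm, perturbs it, and majorizes the second block of the residual by a three-term recurrence. It then computes the two roots and two coefficients of that recurrence and estimates the solution.

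Our purpose is to prove the same theorem by a single one-step estimate. We follow both blocks of the residual instead of the second alone. A weighted sum of their norms is multiplied by at most $\hat\rho$ at every step, and the theorem is immediate from this. The comparison sequence, its starting values, and its closed form all disappear, as does the preliminary lemma. The proof consists of displays (7)–(10) below and uses no outside result.

Two ingredients are not new. The identity (8) is that of Elman and Golub, although we reach it more directly; they attribute the case of exact solves with $C=0$ to Fortin and Glowinski [6]. Weighting two coupled quantities to obtain a contraction is a standard device, related to the Perron–Frobenius theory [9]. Weighted norms of the two errors have been used for other inexact Uzawa methods by Bramble, Pasciak, and Vassilev [3], Zulehner [10], and Neumüller and Smears [8, Theorem 3.1]. Those analyses assume a linear inner solver or an inner accuracy measured in the energy norm, and they lead to different factors. See also Hu and Zou [7], Cheng and Zou [4], and Bacuta [2] for related algorithms and estimates. We are not aware of an earlier proof of the theorem of [5] by a one-step estimate of the residual.

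We prove the theorem and the accompanying error bounds in §2, and we carry them over to the preconditioned algorithm in §3. In §4, we give a model problem for which the estimate is an equality.

## 2. The inexact Uzawa algorithm.

Given $p_0$, the algorithm is

$$
(3)\qquad
\begin{aligned}
&\textbf{for } k=0,1,2,\dots\ \textbf{do}\\
&\qquad \text{Find } u_{k+1} \text{ with } Au_{k+1}=f-B^Tp_k+\delta_k\\
&\qquad \text{Set } g_{k+1}=Bu_{k+1}-Cp_k \text{ and } p_{k+1}=p_k+\alpha g_{k+1}\\
&\textbf{enddo}
\end{aligned}
$$

The inner residual $\delta_0$ is arbitrary, and the later ones are required to satisfy

$$
(4)\qquad \|\delta_k\|\le\tau\|g_k\|\qquad\text{for } k\ge1,
$$

where $\tau\ge0$. This includes the criterion of [5], in which the inequality is strict. The vectors $\delta_{k-1}$ and $g_k$ are the two blocks of the residual of (1) at $(u_k,p_{k-1})$. If $(u,p)$ solves (1), and $e_k=u-u_k$ and $\epsilon_k=p-p_k$ are the errors, then $g_k=-(Be_k-C\epsilon_{k-1})$.

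Write

$$
(5)\qquad \rho=\|I-\alpha S\|,\qquad b=\|BA^{-1}\|,\qquad \eta=\tau b.
$$

The factor in [5, (16)] is defined whenever $\rho+\eta>0$, which we assume. It equals $\frac12(\rho+\eta)\bigl(1+\sqrt{1+4\eta/(\rho+\eta)^2}\,\bigr)$, and all we need to know is that it is the positive solution of

$$
(6)\qquad \hat\rho=\rho+\eta+\eta/\hat\rho .
$$

Substituting $u_{k+1}$ from (3) into the definition of $g_{k+1}$ gives

$$
(7)\qquad g_{k+1}=BA^{-1}f-Sp_k+BA^{-1}\delta_k\qquad\text{for } k\ge0.
$$

Since $p_k-p_{k-1}=\alpha g_k$, the difference of two consecutive instances of (7) is

$$
(8)\qquad g_{k+1}=(I-\alpha S)g_k-BA^{-1}\delta_{k-1}+BA^{-1}\delta_k\qquad\text{for } k\ge1.
$$

Now measure the residual by

$$
(9)\qquad N_k=\|g_k\|+(b/\hat\rho)\,\|\delta_{k-1}\|.
$$

For $k\ge1$,

$$
(10)\qquad
\begin{aligned}
N_{k+1}&\le \rho\|g_k\|+b\|\delta_{k-1}\|+(1+1/\hat\rho)\,b\|\delta_k\| &&\text{by (8),}\\
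&\le(\rho+\eta+\eta/\hat\rho)\,\|g_k\|+b\|\delta_{k-1}\| &&\text{by (4),}\\
&=\hat\rho\,N_k &&\text{by (6).}
\end{aligned}
$$

As $\|g_k\|\le N_k$, this proves the main theorem.

**THEOREM 2.1.** *Let $A$ be symmetric positive definite, let $C$ be symmetric positive semidefinite, and let $\rho+\eta>0$. The iterates of* (3) *with stopping criterion* (4) *satisfy $N_{k+1}\le\hat\rho N_k$ for $k\ge1$. In particular,*

$$
\|Be_k-C\epsilon_{k-1}\|\le c\,\hat\rho^{\,k}\qquad\text{for } k\ge2,
$$

*where $c=N_2/\hat\rho^{\,2}$ is independent of $k$.*

The second assertion is Theorem 2.2 of [5]. Because $r-\rho-\eta-\eta/r$ increases with $r>0$, equation (6) shows that $\hat\rho<1$ exactly when $\rho+2\eta<1$.

Elman and Golub also bound the two errors separately [5, Corollaries 2.3 and 2.4]. We obtain these bounds next, writing $\|v\|_M=(v^TMv)^{1/2}$ for symmetric positive definite $M$.

**COROLLARY 2.2.** *Under the hypotheses of Theorem* 2.1, *let $\hat c=\alpha c\hat\rho/(1+\hat\rho)$. Then*

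$$
\|\epsilon_k\|\le\rho^{k-2}\|\epsilon_2\|+\hat c\,\hat\rho^{\,k}\qquad\text{for } k\ge2,
$$

*and there are constants $\tilde c_1$, $\tilde c_2$, independent of $k$, such that $\|e_k\|_A\le\tilde c_1\hat\rho^{\,k}$ and $\|e_k\|\le\tilde c_2\hat\rho^{\,k}$ for $k\ge3$.*

*Proof.* By (1)–(3) and (7),

$$
(11)\qquad \epsilon_{k+1}=(I-\alpha S)\epsilon_k-\alpha BA^{-1}\delta_k,\qquad e_{k+1}=-A^{-1}(B^T\epsilon_k+\delta_k).
$$

For $k\ge2$, Theorem 2.1 and (4) give $\|\delta_k\|\le\tau c\hat\rho^{\,k}$. By (6), $\alpha\eta c=(\hat\rho-\rho)\hat c$, so that

$$
\|\epsilon_{k+1}\|\le\rho\|\epsilon_k\|+(\hat\rho-\rho)\,\hat c\,\hat\rho^{\,k}.
$$

The bound on $\epsilon_k$ is trivial for $k=2$ and follows for larger $k$ by induction. Since $\rho\le\hat\rho$, both $\|\epsilon_k\|$ and $\|\delta_k\|$ are at most a constant times $\hat\rho^{\,k}$ for $k\ge2$. The second equation of (11) then gives a bound of the same form for $e_{k+1}$ in any fixed norm. $\square$

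For $\eta>0$, we have $\hat c=\alpha\tau c\|BA^{-1}\|/(\hat\rho-\rho)$, which is the expression in [5]. If, in addition, (4) is strict, then so is the bound on $\epsilon_k$ for $k\ge3$.

*Remark* 2.1. If $S$ is nonsingular and $B\ne0$, the residual determines the error, and $N_k$ is a norm of $(e_k,\epsilon_{k-1})$. Bounds of order $\hat\rho^{\,k}$ on both errors are then already contained in Theorem 2.1. The argument in Corollary 2.2 is needed only to get the explicit constant and to cover singular $S$.

*Remark* 2.2. When $S$ is singular, as in the Stokes examples of [5], the value of $\rho$ in (5) is at least one. However, $\ker S=\ker B^T\cap\ker C$, so the range of $S$ contains those of $B$ and $C$. Hence (1) is solvable and every $g_k$ lies in the range of $S$. So does every $\epsilon_k$, if $p$ is the solution for which $p-p_0$ lies in that range. We applied $I-\alpha S$ only to these vectors. The results therefore remain valid with $\rho$ redefined as the largest value of $|1-\alpha\lambda|$ over the nonzero eigenvalues $\lambda$ of $S$.

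*Remark* 2.3. Nothing has been lost in the constant $c$. For $\eta>0$, the majorant in [5] is $\beta_k=a_1\hat\rho^{\,k}+a_2(-\eta/\hat\rho)^k$, with $\beta_1=\|g_1\|$ and $\beta_2=\|g_2\|$, and it is estimated there by $2\max(a_1,|a_2|)\hat\rho^{\,k}$. By (4),

$$
N_2\le\beta_2+(\eta/\hat\rho)\beta_1=a_1(\hat\rho^{\,2}+\eta),
$$

and $\eta\le\hat\rho^{\,2}$ by (6). Thus $c\le2a_1$. (The factor 2 is omitted when $c$ is defined in [5]. Some such factor is needed, since $\beta_2>a_1\hat\rho^{\,2}$ if $0<a_2\le a_1$.)

## 3. Preconditioning.

Let $Q=LL^T$ be symmetric positive definite. The preconditioned algorithm is (3) with the update and the stopping criterion changed to

$$
(12)\qquad p_{k+1}=p_k+\alpha Q^{-1}g_{k+1},\qquad \|\delta_k\|\le\tau\|g_k\|_{Q^{-1}}\quad(k\ge1).
$$

Following [5, §3], put $\tilde B=L^{-1}B$, $\tilde C=L^{-1}CL^{-T}$, and $\tilde p_k=L^Tp_k$. Then

$$
\tilde B^T\tilde p_k=B^Tp_k,\qquad \tilde Bu_{k+1}-\tilde C\tilde p_k=L^{-1}g_{k+1},\qquad \tilde p_{k+1}=\tilde p_k+\alpha L^{-1}g_{k+1}.
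$$

Moreover, $\|L^{-1}g_k\|=\|g_k\|_{Q^{-1}}$ and $\|L^T\epsilon_k\|=\|\epsilon_k\|_Q$. The sequences $u_k$ and $\tilde p_k$ therefore satisfy (3) and (4) for the matrices $A$, $\tilde B$, $\tilde C$. For these matrices, the quantities in (5) are

$$
\rho_Q=\|I-\alpha L^{-1}SL^{-T}\|,\qquad b_Q=\|L^{-1}BA^{-1}\|,\qquad \eta_Q=\tau b_Q.
$$

Applying Theorem 2.1 and Corollary 2.2, and using (8) and (11) with $\delta_k=0$ for exact solves, we recover Theorem 3.1 of [5].

**THEOREM 3.1.** *Let $A$ and $Q$ be symmetric positive definite, and let $C$ be symmetric positive semidefinite. If all inner solves are exact, the preconditioned algorithm satisfies*

$$
\|\epsilon_k\|_Q\le\rho_Q^k\|\epsilon_0\|_Q,\qquad \|Be_{k+1}-C\epsilon_k\|_{Q^{-1}}\le\rho_Q^k\|Be_1-C\epsilon_0\|_{Q^{-1}}.
$$

*For inexact solves satisfying* (12), *suppose that $\rho_Q+\eta_Q>0$, and let $\hat\rho_Q$ be the positive solution of $\hat\rho_Q=\rho_Q+\eta_Q+\eta_Q/\hat\rho_Q$. Then*

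$$
\begin{aligned}
\|Be_k-C\epsilon_{k-1}\|_{Q^{-1}}&\le c_Q\,\hat\rho_Q^{\,k} &&\text{for } k\ge2,\\
\|\epsilon_k\|_Q&\le\rho_Q^{k-2}\|\epsilon_2\|_Q+\hat c_Q\,\hat\rho_Q^{\,k} &&\text{for } k\ge2,\\
\|e_k\|_A\le\tilde c_{Q,1}\,\hat\rho_Q^{\,k},\qquad \|e_k\|&\le\tilde c_{Q,2}\,\hat\rho_Q^{\,k} &&\text{for } k\ge3.
\end{aligned}
$$

*The constants are those of* §2 *for the transformed system, and they are independent of $k$.*

## 4. Model problem: A diagonal system.

We close by showing that (10) can hold with equality at every step, even for the optimal $\alpha$. Given $0\le\rho<1$ and $\tau>0$, take

$$
A=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&\sqrt{(1-\rho)/(1+\rho)}\end{pmatrix},\qquad C=0,\qquad f=0.
$$

The optimal parameter is $\alpha=2/(\lambda_{\min}(S)+\lambda_{\max}(S))=1+\rho$. With this choice, $I-\alpha S=\operatorname{diag}(-\rho,\rho)$, $b=1$, and $\eta=\tau$. Let $v=(1,0)^T$ and

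$$
u_k=(-\hat\rho)^kv,\qquad p_k=(\hat\rho-\tau)(-\hat\rho)^kv.
$$

Then $g_k=u_k$ and $\delta_k=u_{k+1}+p_k=-\tau(-\hat\rho)^kv$, so (4) holds with equality. The update $p_{k+1}=p_k+\alpha g_{k+1}$ reduces to

$$
(\hat\rho-\tau)(1+\hat\rho)=(1+\rho)\hat\rho,
$$

which is (6). These sequences are thus admissible iterates, and they satisfy $\|g_k\|=\hat\rho^{\,k}$ and $N_{k+1}=\hat\rho N_k$. If (4) is required to be strict, the same construction with $\tau'<\tau$ gives factors arbitrarily close to $\hat\rho$.

Consequently, for $\rho<1$, no smaller factor depending only on $\rho$ and $\eta$ is valid for all inner solutions meeting the criterion. Particular inner iterations may do better, as the experiments in [5, §5] show.
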